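# Optimal Additive Bounds for Compact Policies in Incentive Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Incentive Decision Process (IDP), a principal repeatedly offers a myopic agent one of $K$ incentives to take one of $N$ alternate actions. Reddi and Brunskill gave a policy with polynomially many states whose cost exceeds the Bayes optimum by $O((N+K)D)$, where $D$ is the range of one round's cost. We determine the best possible bound, including its leading constant. For every prior, horizon and discount factor, polynomially many states suffice for excess cost $(1+\varepsilon)\min(N,K)D$, and excess cost $(2+\varepsilon)\min(N,K)D$ is attainable in polynomial time. In the other direction, excess cost $(1-\varepsilon)\min(N,K)D$ is NP-hard to guarantee, and going below it can require exponentially many states.

## 1 Introduction

An electric utility would like a customer to use less power in the evening. Each day it can propose one of $N$ load reductions and attach one of $K$ rebates. A rejected proposal leaves the utility with the full cost of the peak, and an accepted one may have been too generous. Either response helps with later proposals.

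Reddi and Brunskill [1] formalized such problems as Incentive Decision Processes. Their exact planner uses a Markov decision process (MDP) with $O(K^{2N})$ states. Their main result [1, Theorem 6.2] is a polynomially sized MDP whose optimal policy has expected cost at most

$$V^*+\sum_{k=1}^K(\delta_k-\delta_1)+N(c_{N+1}-c_1). \tag{1}$$

Here $V^*$ is the optimal expected cost, the $\delta_k$ are the incentives, the $c_n$ are the action costs, and $c_{N+1}$ is the cost of a rejection. The sum grows linearly in $K$ as an evenly spaced set of incentives is refined.

Let $m=\min(N,K)$ and $D=c_{N+1}-c_1-\delta_1$. Our main result, Theorem 6.3, gives for each fixed $\varepsilon>0$ a policy with polynomially many states and cost at most

$$V^*+(1+\varepsilon)\,mD .$$

Up to the factor $1+\varepsilon$, this removes the sum in (1) and replaces $N$ by $\min(N,K)$. The policy can be computed in polynomial time when $m$ is at least a constant times $\log(NK)$, and in quasi-polynomial time always. With $2+\varepsilon$ in place of $1+\varepsilon$, the time is always polynomial. We also show that the constant 1 cannot be lowered, either by another polynomially sized representation (Theorem 7.1) or, unless P = NP, by a polynomial-time planner (Theorem 7.2).

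The central step shows that the beginning of an optimal policy can be replaced by a small decision tree at little cost. By the end of this tree the principal is already paying almost the lowest acceptable price. Accepted offers are then nearly free, and the search can be completed with about $m$ rejections.

## 2 Background

A *controller* [9] has a finite set of states, a start state, an offer for each state, and a successor for each state and response. In a *clocked* controller, the offer and successor may also depend on the round. Suppose an MDP updates its state from the last offer and response, as the MDPs of [1] do. Then each deterministic policy for it is a clocked controller on the same states. Our upper bounds use ordinary controllers, and our lower bounds cover clocked ones.

We write $\log$ for the base-2 logarithm. For $0<n\le L$,

$$\#\{\text{binary strings of length } L \text{ with at most } k \text{ ones}\}\le e^n(L/n)^k. \tag{2}$$

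Indeed, with $x=n/L$, the count times $x^k$ is at most $(1+x)^L\le e^n$.

We use two published results. The first is Hoeffding's inequality [10]: the average of $X$ independent $[0,1]$-valued variables falls more than $\theta$ below its mean with probability at most $e^{-2\theta^2X}$. The second concerns vertex covers, that is, sets of vertices meeting every edge.

**Theorem 2.1** (Dinur, Guruswami, Khot and Regev [7]). *For every $\theta\in(0,1/2)$ there is a $k$ for which the following is NP-hard. Given a $k$-uniform hypergraph on $r$ vertices, distinguish the case that some vertex cover has size at most $\theta r$ from the case that every vertex cover has size at least $(1-\theta)r$.*

Their construction is weighted, and as they note, duplicating vertices removes the weights.

## 3 Related Work

The closest work is [1], from which we take the model and exact planning over intervals of incentives. We know of no earlier lower bound on the size of near-optimal IDP policies.

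Later work on repeated incentives [3, 4, 5] mostly studies regret against a principal who knows the agent's preferences. A regret bound also bounds the excess over $V^*$, and (1) is proved in this way. Binary search on each action, as in Scheid et al. [3], gives excess $O(N\log H)D$ over $H$ rounds. Running the posted-price search of Kleinberg and Leighton [2] on all actions in parallel gives $O(N\log\log H)D$.

No regret bound can imply our theorem. An IDP with $N=1$ is a posted-price problem with a fixed valuation, for which every policy has worst-case regret $\Omega(\log\log H)$ on a sufficiently fine price grid [2]. Under a point-mass prior, regret and excess over $V^*$ coincide. A bound independent of $K$ and $H$ therefore requires a policy that uses the prior.

Several of our tools have precedents. Searching downward, and squaring the precision between stages, are ideas of [2]. Gao et al. [6] showed that the minimum of $m$ numbers from a universe of size $G$ can be found with $O(m+\log G)$ queries to individual numbers. Section 5 gives a stack-based search of this kind that counts the two possible answers separately. Theorem 7.1 is a counting argument in the style of circuit lower bounds. Theorem 7.2 uses one likely type and many unlikely ones, as in reductions from set cover to decision trees [8].

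## 4 Incentive Decision Process Model

There are $N$ alternate actions with costs $c_1<\dots<c_N$, and $K$ incentives $0\le\delta_1<\dots<\delta_K$. The default action costs $c_{N+1}>c_N+\delta_K$. The agent's *type* is a sequence of thresholds $t_1\ge\dots\ge t_N$ in $\{\delta_1,\dots,\delta_K\}$, drawn once from an arbitrary known prior.

In each round the principal makes an offer $(n,k)$. If $t_n\le\delta_k$, the agent accepts and the principal pays $c_n+\delta_k$, the *price* of the offer. Otherwise the principal pays $c_{N+1}$. Round $\tau$ has weight $w_\tau=\gamma^{\tau-1}$ for $1\le\tau\le H$ and weight $0$ afterwards, and we put $w_0=1$. Here $\gamma\in[0,1]$, with $\gamma<1$ if $H=\infty$. The cost $V(\pi)$ of a policy is its expected weighted payment, and $V^*=\min_\pi V(\pi)$.

Write $Q=NK$ and $M=\max(N,K)$, and assume $Q\ge2$. Running times count arithmetic operations, with $\gamma^H$ counted as one, and calls to an oracle for the prior. The oracle returns the probability that a given list of offers receives a given list of responses. The running times in [1] likewise exclude belief computations. The oracle takes polynomial time if the prior is an explicit list of types or a Markov chain.

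**Regret.** Rescale payments affinely so that $c_1+\delta_1$ becomes $0$ and $c_{N+1}$ becomes $1$. All prices then lie in $[0,1)$. Let $v$ be the lowest price that the agent accepts. It exists because $(1,K)$ is always accepted.

The regret of a round is its weight times the difference between its payment and $v$. Let $R(\pi)$ be the expected total regret and $R_T(\pi)$ the expected regret of the first $T$ rounds. Let $R^*$ and $R_T^*$ be their minima. Then

$$V(\pi)-V^*=D\,(R(\pi)-R^*),\qquad R_T^*\le R^*.$$

The *incumbent* after round $\tau$ is the cheapest offer accepted so far. Its price is $u_\tau$, with $u_\tau=1$ if there is none, and the *gap* is $g_\tau=u_\tau-v$. Each of the first $\tau$ payments is at least $u_\tau$, so

$$\tau\,\mathbb E[w_\tau g_\tau]\le R_\tau(\pi). \tag{3}$$

To *settle* is to repeat the incumbent forever, or $(1,K)$ if there is none. Our controllers store the incumbent, which multiplies their size by at most $Q+1$.

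**Chains.** Partition the offers into $m$ *chains*, by action if $N\le K$ and by incentive otherwise. Since the thresholds are ordered, in either case an agent who accepts an offer also accepts every dearer offer in its chain. Let $v_i$ be the lowest accepted price in chain $i$, or $\infty$ if there is none. Then $v=\min_i v_i$.

The next lemma is essentially the exact planner of [1].

**Lemma 4.1.** *(i) Given a menu of at most $n$ offers per chain, a controller minimizing $R_T$ among policies that use only the menu can be computed in time $\mathrm{poly}(Q)\,T(n+1)^{2m}$.*

*(ii) An optimal controller for the whole IDP can be computed in time $\mathrm{poly}(Q)\binom{N+K}{N}^2$.*

*Proof.* For (i), the posterior is determined by the dearest rejected and the cheapest accepted offer in each chain. Apply backward induction.

For (ii), the offers that the history implies are accepted, and those it implies are rejected, are each bounded by a monotone lattice path. These two paths determine the posterior. It remains to bound the number of rounds that need planning.

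Fix a posterior, and let $p$ be the lowest price accepted with certainty. Let $\Gamma_h\ge0$ be the largest expected discounted saving over $h$ rounds, relative to always paying $p$. It is nondecreasing in $h$, because a policy can be extended by offering $p$. If $\Gamma_h=0$, repeating $p$ is optimal.

Otherwise take the least $h'$ with $\Gamma_{h'}=\Gamma_h$. An $h'$-round policy whose first response is certain saves at most $\gamma\Gamma_{h'-1}<\Gamma_{h'}$. So some optimal policy for $h'$ rounds, and hence for $h$ rounds, begins with an offer whose response is uncertain. For $h=\infty$, use $\gamma\Gamma_\infty<\Gamma_\infty$ instead.

Thus some optimal policy makes at most $Q$ uncertain offers and then repeats one offer. Backward induction over the two paths and the first $Q$ rounds finds it. □

## 5 Searching for the Cheapest Accepted Offer

A search uses *levels* $x_1\le\dots\le x_G=1$. Let $u$ be the incumbent price when it starts, and put

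$$y_i=\min\{j:\min(v_i,u)\le x_j\}.$$

A *probe* of chain $i$ at index $j$ asks whether $y_i\le j$. The answer is no if $j=0$, and yes if $x_j\ge u$. Failing these, it is no if the chain has no offer of price at most $x_j$. These cases use no round. In the remaining case we make the dearest offer in the chain of price at most $x_j$, and the answer is yes exactly when it is accepted.

Our searches find $y=\min_i y_i$ and receive a yes at index $y$ unless $y=G$. A search over all chains therefore ends with incumbent price at most $x_y$, the first level that is at least $v$. We use two sets of levels:

- *Uniform levels* $x_j=j/G$ leave a gap of at most $1/G$.
- *Exact levels* list all prices in order, followed by ones. They require $G\ge Q+1$ and leave gap $0$.

---

**Algorithm 1** SCAN$(b,d)$

```
Input: a queue of chains, integers b ≥ 2 and d ≥ 1, and b^d levels
j ← b^d;  stack ← empty
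while the queue is nonempty:
    i ← head of the queue;  h ← height of the stack
    j' ← j − b^(d−1−h);  probe chain i at index j'
    if yes:
        j ← j'
        while the top of the stack is (i', j) for some i':
            pop it and delete i' from the queue
    else if h = d−1:  delete i from the queue
    else:  push (i, j') and move i to the back of the queue
return j
```

---

**Lemma 5.1.** *On $m'$ chains, SCAN$(b,d)$ returns the least $y_i$ among them. It receives at most $m'+d$ answers no and at most $b(m'+d)$ answers yes. It has at most $b^{4(m'+d)}$ possible answer sequences.*

*Proof.* Let $f_1,\dots,f_h$ be the indices on the stack, from the bottom up, and let $f_0=0$. Each iteration preserves the following conditions:

- $h\le d-1$ and $f_0\le\dots\le f_h<j$.
- For each $l\le h$, $f_l$ is a multiple of $b^{d-l}$ and $j\le f_l+b^{d-l}$.
- $j$ is a multiple of the current step $b^{d-1-h}$.

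The last condition survives a pop because $j$ then equals the popped index. The conditions imply that every probe is at an index at least $f_h$.

A chain is deleted only after answering no at an index at least $j-1$, so that $y_i\ge j$. The index $j$ only decreases, and $j\ge\min_i y_i$ throughout. Hence the output is correct.

Suppose $(i',f)$ is popped after a yes from chain $i$ at index $f$. Then $i\ne i'$. Every probe since the push was at an index at least $f$, where $i$ answers yes. So $i$ has not moved to the back since the push, and it has stayed ahead of $i'$. The no that created the entry was therefore the last probe of $i'$.

A no with $h=d-1$ is also the last probe of its chain. Every other no belongs to an entry still on the stack. At any time, then, there have been at most $m'+d-1$ answers no.

While a given entry is on top, or while the stack is empty, each yes lowers $j$ by one step within a fixed window of $b$ steps. There are at most $m'+d-1$ pushes, so there are at most $b(m'+d)$ answers yes.

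Finally, the complete answer sequences form a prefix-free set. Pad them with yes to length $(b+1)(m'+d)$. By (2) there are at most $(e(b+1))^{m'+d}\le b^{4(m'+d)}$ of them. □

Every offer made by SCAN is cheaper than the incumbent at its start. So if SCAN starts after round $\tau$ on all $m$ chains, its regret for each type is at most

$$(m+d)\,w_\tau\big[(1-v)+b\,g_\tau\big]. \tag{4}$$

When the gap is large we must limit acceptances as well. For this we use the standard count of records in a random order, with the order chosen from the prior.

**Lemma 5.2.** *Let $1\le d\le m$, and fix $2^d$ levels. There is a search over all chains, starting in the first round, that makes at most $m+d(5+\ln(m/d))$ offers in expectation. It can be computed as a controller in time $\mathrm{poly}(Q)2^{O(d)}$.*

*Proof.* Order the chains from the back. When $n>d$ chains remain, consider for each one the event that its $v_i$ is strictly smallest among them. These events are disjoint, so one has probability at most $1/n$. Put that chain in position $n$. Each probability is a sum of at most $Q$ oracle values.

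Run SCAN$(2,d)$ on the first $d$ chains, using at most $6d$ probes. Then probe each later chain at one less than the best index found so far. On a yes, find that chain's $y_i$ by binary search with at most $d$ probes. In position $n$ this happens with probability at most $1/n$. The expected total is at most $6d+(m-d)+d\ln(m/d)$.

SCAN has $2^{O(d)}$ histories. Afterwards the state consists of a position, a constant number of indices and the incumbent. □

## 6 Compact Policies for Multiple Alternate Actions

We now compress the beginning of an optimal policy. For an integer $J$, let

$$\beta_i=2^{2^i},\qquad T_i=m\beta_i,\qquad B=\beta_J,\qquad T=T_J=mB.$$

The *decision tree* of a deterministic $T$-round policy consists of its histories of positive probability. The trivial bound on its size is exponential in $mB$. We reduce this to $B^{O(m)}$.

**Lemma 6.1.** *For every $\theta\in(0,1)$ there are integers $a$ and $J_0\ge4$ such that the following holds for every IDP and every $J\ge J_0$. We have $R_T^*\le12mJ$, and some $T$-round policy with $R_T\le R_T^*+\theta m$ has a decision tree with at most $B^{am}$ nodes.*

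*Proof.* We define a fallback policy, use it to show that an optimal policy seldom suffers many costly rejections, and switch to it whenever the rejections become numerous.

*The fallback.* For $1\le i\le J$, the policy $\mathrm{REC}_i$ runs SCAN$(\beta_l,4)$ on all chains with uniform levels, for $l=i-1,\dots,J-1$ in turn. It then settles.

A stage $l\ge i$ begins with gap at most $\beta_{l-1}^{-4}=\beta_l^{-2}$. Since $m+4\le5m$, its acceptances contribute regret at most $5m/\beta_l$. Settling contributes at most $T/B^2=m/\beta_J$ through round $T$. By (4), if $\mathrm{REC}_i$ starts after round $\tau$, its regret through round $T$ is at most

$$5m(J-i+1)\,w_\tau(1-v)+5m\beta_{i-1}w_\tau g_\tau+10m/\beta_i. \tag{5}$$

Taking $\tau=0$ and $i=1$ gives $R_T^*\le5mJ+12.5m\le12mJ$.

*Late regret of an optimal policy.* Let $\pi$ be a deterministic policy minimizing $R_T$. Along its run define

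$$Z_i=5m\beta_{i-1}w_{T_i}g_{T_i}+10m/\beta_i .$$

Since $w_\tau g_\tau$ is nonincreasing, $Z_i$ bounds the last two terms of (5) for every $\tau\ge T_i$. By (3), $\mathbb E[w_{T_i}g_{T_i}]\le12J/\beta_i$, so $\mathbb EZ_i\le70mJ/\beta_{i-1}$.

Put $i_0=\lfloor\log J\rfloor$. Then $\beta_{i_0}\le2^J$ and $\beta_{i_0-1}>2^{J/4}$. Hence

$$\sum_{i=i_0}^{J-1}\mathbb EZ_i\le140\,mJ\,2^{-J/4}=O(m). \tag{6}$$

Switching from $\pi$ to $\mathrm{REC}_i$ after round $T_i$ cannot lower $R_T$. By (5) and (6), for $i_0\le i<J$,

$$\mathbb E[\text{regret of }\pi\text{ in rounds }T_i+1,\dots,T]=O(m(J-i)). \tag{7}$$

All implied constants in this proof are absolute.

*Truncation.* For $i_0\le i<J$, *block $i$* consists of rounds $T_i+1,\dots,T_{i+1}$. Give it the budget $\rho_i=Am(J-i)^4$, where $A$ is a positive integer. Let $\pi'$ follow $\pi$ until, for some $i$, it receives its $\rho_i$-th rejection within block $i$. It then switches permanently to $\mathrm{REC}_i$.

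Let $F_i$ be the event that the switch occurs in block $i$, and let $\tau$ be its round. On $F_i$, the rejections in that block have already cost $\pi$ regret at least $\rho_iw_\tau(1-v)$. So (7) gives

$$\mathbb E[\mathbf 1_{F_i}w_\tau(1-v)]=O\!\left(\frac1{A(J-i)^3}\right).$$

The two policies agree until the switch, and the regret of $\pi$ after it is nonnegative. By (5) and (6),

$$R_T(\pi')-R_T^*\le\sum_{i=i_0}^{J-1}\left[O\!\left(\frac{m}{A(J-i)^2}\right)+\mathbb EZ_i\right]=O\!\left(\frac mA+mJ2^{-J/4}\right).$$

This is at most $\theta m$ once $A$ and $J_0$ are large in terms of $\theta$.

*Size.* The first $T_{i_0}$ rounds have at most $2^{m2^J}$ response sequences. In block $i$, pad the responses up to any switch with acceptances to length $T_{i+1}$. By (2) there are at most $e^m\beta_{i+1}^{\rho_i}$ possibilities. These padded sequences also determine whether and when the switch occurs. After a switch, Lemma 5.1 allows at most $\prod_{l<J}\beta_l^{20m}\le B^{20m}$ continuations.

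The logarithm of the number of complete histories is therefore at most

$$21m2^J+\sum_{i=i_0}^{J-1}\big(2m+Am(J-i)^42^{i+1}\big)=O(Am2^J),$$

because $\sum_{n\ge1}n^42^{-n}$ converges. Each history has $mB+1$ prefixes, and $2^J=\log B$. So the tree has $B^{O(Am)}$ nodes. □

This construction starts from an optimal policy. However, the existence of a small tree already lets us restrict the planner to a few quantiles of each chain, even when the chains are correlated.

**Lemma 6.2.** *In the setting of Lemma 6.1, a $T$-round controller with $R_T\le R_T^*+\theta m+1$ can be computed in time $\mathrm{poly}(Q)B^{O_\theta(m^2)}$.*

*Proof.* Let $S=B^{am}$. Within each chain, group the offers $q$ by the value of $\lfloor ST\cdot\Pr(q\text{ is accepted})\rfloor$. Put the cheapest offer of each group on the menu. Acceptance events in a chain are nested, so an offer and its representative receive different responses with probability at most $1/(ST)$.

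In the tree of Lemma 6.1, replace each offer by its representative. If a history leaves the tree, continue with any menu offer. By a union bound, with probability at least $1-1/T$ the type responds identically to the two offers at every node. Such a type follows the same path as before, and the principal pays no more. The other types contribute expected regret at most $T/T=1$.

So some policy on the menu meets the bound. Apply Lemma 4.1(i) with $n=ST+1$. □

The policies in both lemmas have $R_T\le13mJ$. By (3) and $J\ge4$, they end with

$$\mathbb E[w_Tg_T]\le13J/B\le B^{-1/2}. \tag{8}$$

We can now prove the main result.

**Theorem 6.3.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following hold for every IDP, with any prior, horizon and discount factor.*

*(a) Some controller with at most $(NK)^C$ states has cost*
$$V\le V^*+(1+\varepsilon)\min(N,K)\,D.$$
*It can be computed in time $(NK)^{C\log(NK)}$, and in time $(NK)^C$ if $\min(N,K)\ge C\log(NK)$.*

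*(b) A controller with cost*
$$V\le V^*+(2+\varepsilon)\min(N,K)\,D$$
*can be computed in time $(NK)^C$.*

*Proof.* Let $\theta=\varepsilon/12$ and $\Lambda=\lceil\log(Q+1)\rceil$. Choose $\kappa\in(0,1)$ so that $x(5+\ln(1/x))\le\theta$ for $0<x\le\kappa$. For $d\le\kappa m$, the search of Lemma 5.2 then has expected regret at most $(1+\theta)m$.

If $m\le1/\theta$, Lemma 4.1(ii) gives an optimal controller in polynomial time. If $\Lambda\le\kappa m$, use Lemma 5.2 with $d=\Lambda$ and exact levels, and then settle. This takes polynomial time and has regret at most $(1+\theta)m$. Both parts follow in these cases, so assume

$$1/\theta<m<\Lambda/\kappa.$$

A *pass with base $b$* is a run of SCAN$(b,\lceil\theta m\rceil)$ on all chains. It needs $\mathrm{poly}(Q)b^{O(m)}$ states. Suppose $b\ge1/\theta$, and the pass starts after a possibly random round $\tau$ with $\mathbb E[w_\tau g_\tau]\le b^{-2}$. By (4), its expected regret is at most

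$$(1+2\theta)(1+\theta)m\le(1+5\theta)m. \tag{9}$$

Set

$$\ell=\lceil\Lambda/(\theta m)\rceil+\lceil\log(1/\theta)\rceil,\qquad b=2^\ell.$$

Then $m\ell=O_\theta(\Lambda)$, so $b^m$ is polynomial in $Q$. Also $b^{\lceil\theta m\rceil}\ge Q+1$. Each policy below ends with the *final pass*, which has this base and exact levels, and then settles with no further regret.

*Part (a).* Take the least $J\ge J_0$ with $B\ge b^4$. Then $\log B=O_\theta(\ell)$, so the tree of Lemma 6.1 has polynomial size. Follow it for $T$ rounds and run the final pass. By (8) and (9),

$$R\le R_T^*+\theta m+(1+5\theta)m\le R^*+(1+\varepsilon)m.$$

To build the tree we need an optimal $T$-round policy. Lemma 4.1(i), with all offers on the menu, supplies one in time $Q^{O_\theta(m)}=Q^{O_\theta(\log Q)}$.

*Part (b).* If $2\ell\le\kappa m$, use Lemma 5.2 with $d=2\ell$ and uniform levels. This takes polynomial time and leaves gap at most $b^{-2}$. With the final pass, the total regret is at most $(2+6\theta)m$.

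Otherwise $m<2\ell/\kappa$. Set

$$\ell'=\lceil2\ell/(\theta m)\rceil+\lceil\log(1/\theta)\rceil,\qquad b'=2^{\ell'}.$$

Then $m\ell'=O_\theta(\ell)$, and hence $m^2\ell'=O_\theta(\Lambda)$. Take the least $J\ge J_0$ with $B\ge(b')^4$. Since $\log B=O_\theta(\ell')$, Lemma 6.2 runs in polynomial time.

Follow its controller for $T$ rounds. Next run a pass with base $b'$ and uniform levels, which leaves gap at most $(b')^{-\theta m}\le b^{-2}$. Then run the final pass. Inequality (9) applies to the first pass by (8), and to the second by this bound on the gap. Since $1\le\theta m$,

$$R\le R_T^*+2\theta m+2(1+5\theta)m\le R^*+(2+\varepsilon)m.\qquad□$$

## 7 Lower Bounds

Both lower bounds use one family of IDPs, with $\gamma=1$. Fix $1\le r<m$ and let $\eta=1/(3Q^2)$. Put

$$\delta_k=(k-1)\eta,\qquad c_n=\begin{cases}(n-1)\eta,&n\le r,\\(n-1+K)\eta,&r<n\le N,\end{cases}\qquad c_{N+1}=1.$$

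Then $D=1$, and every price is at most $1/Q$. For $n\le r$, *target $n$* is the offer $(n,K-n)$. Every target has price $(K-2)\eta$.

An *address* $z$ is a nonincreasing sequence $(t_{r+1},\dots,t_N)$ in $\{\delta_1,\dots,\delta_{K-r}\}$. For $Y\subseteq\{1,\dots,r\}$, the type $t(z,Y)$ extends $z$ by setting $t_n=\delta_{K-n}$ for $n\in Y$ and $t_n=\delta_{K-n+1}$ for the other $n\le r$. These thresholds are nonincreasing.

The types $t(z,Y)$ and $t(z,\emptyset)$ respond differently only to the targets in $Y$. We have $v=(K-1)\eta$ if $Y$ is empty, and $v=(K-2)\eta$ otherwise.

For a deterministic policy, let $W(z)$ be the set of targets that it offers to $t(z,\emptyset)$ within $H$ rounds. Two facts follow.

- **(F1)** Its regret on $t(z,\emptyset)$ is at least $(1-1/Q)|W(z)|\ge|W(z)|-1$.
- **(F2)** If $Y$ is nonempty and disjoint from $W(z)$, its regret on $t(z,Y)$ is at least $\eta H$. Indeed, its run is the same as on $t(z,\emptyset)$.

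**Theorem 7.1.** *For every $\varepsilon\in(0,1)$ and all $N,K$ with $m$ sufficiently large in terms of $\varepsilon$, there is an IDP in which every clocked controller with at most $(2M/m)^{\varepsilon m/20}$ states has cost at least $V^*+(1-\varepsilon)mD$.*

*Proof.* Let $\theta=\varepsilon/5$, $s=\lceil\theta m\rceil$, $r=m-s$ and $H=\lceil r/(\theta\eta)\rceil$. Since $s-1\le m/2$, the number of addresses is

$$X=\binom{N+K-2r-1}{N-r}\ge\binom{M-m+2(s-1)}{s-1}\ge(2M/m)^{s-1}.$$

Given a map $\varphi$ from addresses to $\{1,\dots,r\}$, define a prior as follows. Choose $z$ uniformly. Take $Y=\emptyset$ with probability $1-\theta$, and $Y=\{\varphi(z)\}$ otherwise.

The offers with $n>r$ and $k\le K-r$ form $s$ chains. Scanning each downward until its first rejection reveals $z$, with regret at most $s+1$. Offering target $\varphi(z)$ then reveals the type. Thus $R^*\le s+2$.

Now fix a clocked controller. By (F1) and (F2), its regret is at least

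$$\frac1X\sum_z\Big(|W(z)|+r\,\mathbf 1\{\varphi(z)\notin W(z)\}\Big)-\theta m-1.$$

Choose the values $\varphi(z)$ independently and uniformly. The sets $W(z)$ do not depend on $\varphi$, so each summand has mean $r$. Apply Hoeffding's inequality to the indicators. Except with probability $e^{-2\theta^2X}$, the regret is at least $r-2\theta m-1$.

Let $S=\lfloor\sqrt X\rfloor$. Clocked controllers with at most $S$ states define at most $(QS^2)^{SH}$ policies. We have $H\le4Q^3/\theta$ and

$$\log Q\le(1+2\log m)\log(2M/m). \tag{10}$$

So $\log X/\log Q\to\infty$ as $m\to\infty$, uniformly in $M$. For large $m$ it follows that $SH\ln(QS^2)<2\theta^2X$. By a union bound, a single $\varphi$ gives every such controller

$$R-R^*\ge m-2s-2\theta m-3\ge(1-4\theta)m-5\ge(1-\varepsilon)m.$$

Finally, $\sqrt X\ge(2M/m)^{\varepsilon m/20}$ for large $m$. □

By (10), this number of states exceeds any fixed polynomial in $NK$ once $m$ is large. So the constant 1 in Theorem 6.3(a) is optimal.

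Moreover, $\binom{N+K}{N}\le(2eM/m)^m$, so Lemma 4.1(ii) achieves excess zero with $(2M/m)^{O(m)}$ states. Up to a constant in the exponent, beating $(1-\varepsilon)mD$ takes as many states as exact optimality.

The prior above has exponentially large support. The same threshold is a computational barrier for priors with small support.

**Theorem 7.2.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm always outputs a clocked controller of cost at most $V^*+(1-\varepsilon)mD$. This holds even when $N=K$, $\gamma=1$, $H$ is written in unary, and the prior is an explicit list of types.*

*Proof.* Fix a rational $\theta\in(0,\varepsilon/5]$. Take an instance of Theorem 2.1 with $r\ge1/\theta$ vertices, nonempty edge set $\mathcal E$ and minimum cover size $\nu$. Use the family above with $N=K=m=r+1$, so that there is a single address. Take $Y=\emptyset$ with probability $1-\theta$, and otherwise let $Y$ be a uniformly random edge. Set $H=\lceil2m|\mathcal E|/(\theta\eta)\rceil$.

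One policy offers the targets of a minimum cover in turn. It repeats the first accepted target, or repeats $(1,K)$ if all are rejected. Hence $R^*\le\nu$.

A controller meeting the guarantee has regret at most $\nu+(1-5\theta)m<2m$. Compute its set $W$ by simulating $H$ rounds. If $W$ missed an edge, (F2) would give regret at least $2m$. So $W$ is a vertex cover. By (F1),

$$|W|\le\nu+(1-4\theta)m+1.$$

If $\nu\le\theta r$, this is less than $(1-\theta)r$. If $\nu\ge(1-\theta)r$, then $|W|\ge(1-\theta)r$. Thus $|W|$ distinguishes the two cases. □

For $N=K$, Theorem 6.3(a) runs in polynomial time. On these IDPs the best polynomial-time constant is therefore exactly 1, unless P = NP.

## 8 Discussion and Extensions

**Unordered Thresholds:** The upper bounds use the order $t_1\ge\dots\ge t_N$ only to form chains by incentive and to count posteriors in Lemma 4.1(ii). Without it, we can form chains by action, and there are at most $(K+1)^{2N}$ posteriors. Theorem 6.3 then holds with $N$ in place of $\min(N,K)$.

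**Planning Time:** When $m$ is unbounded but small compared with $\log(NK)$, our polynomial-time guarantee has constant $2+\varepsilon$, although compact policies with constant $1+\varepsilon$ exist. We leave open whether they can be found in polynomial time. It would suffice to reduce the exponent in Lemma 6.2 from $O(m^2)$ to $O(m)$.

**Small Instances:** The exponent $C$ depends on $\varepsilon$ and is large, so the results are asymptotic. If $N\le K$ and the incentives are all nearly equal, (1) can be smaller than the bound of Theorem 6.3(a) by up to $\varepsilon ND$. Both bounds are known in advance, so one can use whichever policy has the better one.

## 9 Conclusion

For large $\min(N,K)$, restricting an IDP policy to polynomially many states costs $(1\pm\varepsilon)\min(N,K)D$ in the worst case. This loss does not grow with the horizon or with the larger of $N$ and $K$. It can be attained within a factor of $2+\varepsilon$ in polynomial time, and reducing it by a constant fraction requires exponentially many states.
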